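# Local Averaging as a Universally Convergent Regularization Method, with Minimax Bounds for Volterra Equations under Arbitrary Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear ill-posed equation observed at random points can be treated by averaging the data over disjoint cells and taking the minimum norm solution of the averaged equations. Kaltenbacher and Walk proved convergence of this method under stability and approximation hypotheses. We remove these hypotheses by choosing the cells from the design. For every operator with bounded, measurably varying point evaluations and every design distribution, a data-dependent partitioning estimate converges in mean square if the noise has finite variance, and almost surely if it has a moment of some order $p>1$. For one-dimensional operators of integer smoothing order, such as Volterra operators, weighted averages attain the minimax risk up to a factor independent of the design and the sample size. This second result assumes bounded conditional variance, a source condition of order at most $1/2$ and an a priori parameter choice. For random designs, its factor depends on the signal-to-noise ratio.

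## 1 Introduction

We study the recovery of an element $f^\dagger$ of a real separable Hilbert space $H$ from observations

$$Y_i=(Kf^\dagger)(X_i)+\epsilon_i,\qquad E\{\epsilon_i\mid X_i\}=0,\qquad i=1,\dots,n. \tag{1}$$

The pairs $(X_i,\epsilon_i)$ are independent copies of $(X,\epsilon)$, and $X$ has distribution $\mu$ on $\mathbb R^d$. The operator is given by $(Kf)(x)=\langle k_x,f\rangle$ with a measurable map $x\mapsto k_x\in H$. As usual, $f^\dagger$ is taken orthogonal to $\mathcal N_\mu=\{f:Kf=0\ \mu\text{-a.e.}\}$. We write $\mu_n$ for the empirical measure of the design $X_1,\dots,X_n$, and $\|\cdot\|_n$, $\|\cdot\|_\mu$ for the norms of $L^2(\mu_n)$, $L^2(\mu)$.

An *averaging scheme* consists of disjoint cells $B_1,\dots,B_l$ and weights $w_j\ge0$ that vanish outside $B_j$ and satisfy $\|w_j\|_n=1$. It may depend on the design but not on the responses, and the cells need not cover all design points. It defines a local averaging operator and a regression estimate,

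$$Q_ng=\sum_iW_{n,i}\,g(X_i),\qquad y_n=\sum_iW_{n,i}Y_i,\qquad W_{n,i}=\sum_{j=1}^l\frac{w_j(X_i)}{\sum_{i'}w_j(X_{i'})}\,1_{B_j}.$$

Constant weights give the ordinary partitioning estimate. Put $L_jg=\int w_jg\,d\mu_n$ and $L=(L_1,\dots,L_l)$. If $LK:H\to\mathbb R^l$ is onto, the minimum norm solution of $Q_nKf=y_n$ is

$$\hat f_n=(LK)^\dagger\Big(\frac1n\sum_iw_j(X_i)Y_i\Big)_{j\le l}, \tag{2}$$

with $\hat f_n=0$ if $l=0$. No penalty or spectral filter is applied.

This method is due to Kaltenbacher and Walk [13]. Their Theorem 1 yields mean square convergence if, among other conditions, the approximation error vanishes and the discrete inverse obeys a suitable almost sure bound. Their application concerns Volterra equations of smoothing order one with uniform design, and admits $(\log n)^{1-\delta}$ cells but not $\log n$ cells. They leave almost sure convergence and rates open.

The purpose of this paper is to construct schemes whose stability and approximation properties can be proved for every design.

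* **General operators.** Theorem 1 gives mean square and almost sure convergence for every $K$ and $\mu$ in (1), using constant weights on a data-dependent partition. Only a moment condition on the noise remains. For ill-posed problems no estimator can weaken it to integrability (Proposition 1).
* **Operators of integer smoothing order on an interval.** Theorem 2 shows that, for arbitrary points, at most $m$ weighted interval averages have the stability and accuracy of the first $m$ singular vectors, up to a constant independent of $m$, $n$ and the points. Theorem 3 deduces minimax optimality of (2) for source conditions of order at most $1/2$, bounded conditional variance and an a priori parameter. For random designs the constant involves the signal-to-noise ratio.
* **Equidistant partitions.** For the same operators, uniform design and Gaussian noise, Proposition 3 finds the exact condition on the number of cells for convergence in probability. It also shows that such partitions can give infinite risk, and can diverge for other operators.

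The closest further results are the following. Mathé and Pereverzev [14] obtain optimal self-regularization in white noise from direct and inverse estimates for the discretization. Helin [11] obtains minimax rates for projection in the solution space under random design, assuming eigenvalue and coupling bounds that link the design to the subspaces. Griebel and Jahn [8] average point data to reduce cost and then regularize by spectral cut-off. Hou and Zhang [12] compress elliptic solution operators at the optimal order by local moments on regular meshes, with respect to Lebesgue measure.

For Tikhonov and other spectral methods, see [10] for consistency and [3, 4] for minimax rates. The latter papers allow more operators and higher smoothness than Theorem 3, but require conditions on the eigenvalue decay and Bernstein-type noise. The minimax risk for general random designs is characterized in [16] by means of ridge-type estimators. What is new in Theorem 3 is that disjoint local averages alone attain this risk, with no condition on the design.

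## 2 Convergence analysis

Let $\Pi$ be the orthogonal projection onto $\mathcal N(LK)^\perp$, and let $s_1\ge\dots\ge s_l>0$ be the singular values of $LK$. The error of (2) has the orthogonal decomposition

$$\hat f_n-f^\dagger=-(\mathrm{id}-\Pi)f^\dagger+(LK)^\dagger\zeta,\qquad \zeta_j=\frac1n\sum_iw_j(X_i)\epsilon_i. \tag{3}$$

Given the design, the $\zeta_j$ are independent and centered. Hence, if

$$\operatorname{Var}\{Y\mid X\}\le\sigma^2, \tag{4}$$

then

$$E\{\|\hat f_n-f^\dagger\|^2\mid X_1,\dots,X_n\}\le\|(\mathrm{id}-\Pi)f^\dagger\|^2+\frac{\sigma^2}n\sum_{j\le l}s_j^{-2}, \tag{5}$$

with equality if equality holds in (4). All choices below are made by fixed rules, so that the estimates are measurable.

### 2.1 A general convergence result

We select cells by the local maximum volume principle of numerical linear algebra [9, 6]. Let $(g_i)$ be a finite family in a Hilbert space and let $\eta>0$. For an index set $S$ put

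$$\operatorname{vol}(S)=\det\big(\eta^{-1}\langle g_i,g_j\rangle\big)_{i,j\in S},\qquad \operatorname{vol}(\emptyset)=1.$$

Call $S$ *$\eta$-maximal* if $\operatorname{vol}(S)>0$ and no insertion, removal or exchange of one index increases it. Starting from $\emptyset$, finitely many improving steps lead to such a set. The following properties are standard.

**Lemma 1.** *If $S$ is $\eta$-maximal, the $g_j$, $j\in S$, are linearly independent. The biorthogonal basis $(\psi_j)$ of their span satisfies $\|\psi_j\|^2\le1/\eta$, and for all $i$ and $u$,*

$$|\langle g_i,u\rangle|\le\sum_{j\in S}|\langle g_j,u\rangle|+\sqrt\eta\,\|u\|. \tag{6}$$

*Proof.* Independence follows from $\operatorname{vol}(S)>0$. Let $F$ be the span and $F_j$ the span without $g_j$, so that $\operatorname{dist}(g_j,F_j)=1/\|\psi_j\|$. Removing $j$ multiplies the volume by $\eta\|\psi_j\|^2$. Inserting $i\notin S$ multiplies it by $\operatorname{dist}(g_i,F)^2/\eta$. Exchanging $j$ for $i$ multiplies it by $\operatorname{dist}(g_i,F_j)^2\|\psi_j\|^2\ge\langle g_i,\psi_j\rangle^2$. All three factors are at most one. Since the projection of $g_i$ onto $F$ is $\sum_j\langle g_i,\psi_j\rangle g_j$, (6) follows. □

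We may assume that $k_x$ is bounded on bounded sets. Otherwise, replace $X$ by $(X,\|k_X\|)$ and $k$ by $(x,t)\mapsto k_x1_{\{\|k_x\|\le t\}}$.

Let $\mathcal D$ be the family of half-open dyadic cubes of side at most one. Fix numbers $c_D>0$ with $\sum_{D\in\mathcal D}c_D=1$, and put

$$g_D=\frac{c_D}n\sum_i1_D(X_i)k_{X_i}.$$

Given $\eta_n>0$, only finitely many cubes satisfy $\|g_D\|^2\ge\eta_n$. Choose an $\eta_n$-maximal set $S$ among them. For each $D\in S$, form a cell by removing from $D$ all strictly smaller cubes of $S$. Use constant weights on these disjoint cells.

**Theorem 1.** *Let $K$, $\mu$ and $f^\dagger\perp\mathcal N_\mu$ in (1) be arbitrary, and let $\eta_n\to0$. For the partition just described, $LK$ is onto and the following hold.*

*(a) If $E\epsilon^2<\infty$ and $n\eta_n\to\infty$, then $E\|\hat f_n-f^\dagger\|^2\to0$.*

*(b) Suppose $E\,G(|\epsilon|)<\infty$ for a measurable $G\ge0$ with $G(t)/t\to\infty$ as $t\to\infty$, and put $\delta_n=\sup_{t>n^{1/8}}t/G(t)$. If $(n^{-1/5}+\delta_n^2)/\eta_n\to0$, then $\hat f_n\to f^\dagger$ almost surely.*

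*In particular, the single choice $\eta_n=1/\log(n+1)$ gives mean square convergence whenever $E\epsilon^2<\infty$, and almost sure convergence whenever $E|\epsilon|^p<\infty$ for some $p>1$.*

*Proof.* The indicators of the cells and those of the cubes in $S$ are related by an invertible triangular transformation. By Lemma 1, every cell therefore contains a design point, $LK$ is onto, and $\Pi$ projects onto the span of the $g_D$, $D\in S$. Moreover,

$$\hat f_n=\Pi f^\dagger+\sum_{D\in S}c_De_D\psi_D,\qquad e_D=\frac1n\sum_i1_D(X_i)\epsilon_i.$$

Every $D\in\mathcal D$ satisfies $\|(\mathrm{id}-\Pi)g_D\|\le\sqrt{\eta_n}$, either by (6) or because $\|g_D\|^2<\eta_n$. By the strong law of large numbers in $H$, almost surely $g_D\to\bar g_D=c_D\int_Dk_x\,\mu(dx)$ for all $D$. Thus $(\mathrm{id}-\Pi)\bar g_D\to0$.

If $f$ is orthogonal to all $\bar g_D$, then $\int_DKf\,d\mu=0$ for all $D$, so $f\in\mathcal N_\mu$. Hence $f^\dagger$ lies in the closed span of the $\bar g_D$. It follows that $(\mathrm{id}-\Pi)f^\dagger\to0$ almost surely and, by dominated convergence, in mean square.

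For the stochastic term, Lemma 1 gives

$$\|\hat f_n-\Pi f^\dagger\|\le\eta_n^{-1/2}\Theta_n,\qquad \Theta_n=\sum_{D\in\mathcal D}c_D|e_D|.$$

Jensen's inequality yields $E\Theta_n^2\le E\epsilon^2/n$, which proves (a).

For (b), split $1_D(X_i)\epsilon_i$ according to whether $|\epsilon_i|\le n^{1/8}$ or not, and center both parts. This gives $e_D=e_D'+e_D''$, where

$$E|e_D'|^4\le48n^{-3/2},\qquad |e_D''|\le\delta_n\Big(\frac1n\sum_iG(|\epsilon_i|)+E\,G(|\epsilon|)\Big).$$

By Jensen's inequality, $E(n^{1/10}\sum_Dc_D|e'_D|)^4\le48n^{-11/10}$, which is summable. Together with the strong law this shows $\Theta_n=O(n^{-1/10}+\delta_n)$ almost surely, proving (b). For the last assertion take $G(t)=t^p$. □

Since $\delta_n\to0$, part (b) provides a convergent estimate for each prescribed superlinear $G$. The next result, similar in spirit to Bakushinskii's veto [1], excludes $G(t)=t$.

**Proposition 1.** *Suppose $\inf\{E|(Kf)(X)|:f\perp\mathcal N_\mu,\ \|f\|=1\}=0$. Then no sequence of estimators converges in probability to $f^\dagger$ in all models (1) with design distribution $\mu$ and $E|Y|<\infty$.*

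*Proof.* Suppose $\tilde f_n$ does. Choose unit vectors $f_j\perp\mathcal N_\mu$ with $E|(Kf_j)(X)|\le2^{-j}$. Let $\xi$ be uniform on $(0,1)$ and independent of $X$. We define $1=p_1\ge p_2\ge\dots>0$ recursively and write $u_j=1_{\{\xi\le p_j\}}/p_j$. Given $p_1,\dots,p_m$, the integrable response

$$Y^{(m)}=\sum_{j<m}(Kf_j)(X)(u_j-u_{j+1})+(Kf_m)(X)u_m$$

has regression function $Kf_m$. So for some $n_m\ge m$ we have $P\{\|\tilde f_{n_m}\|>1/2\}\ge3/4$ in this model. Set $p_{m+1}=\min\{p_m,1/(4n_m)\}$.

The series $Y=\sum_j(Kf_j)(X)(u_j-u_{j+1})$ converges absolutely in $L^1$ and has regression function zero. It equals $Y^{(m)}$ on $\{\xi>p_{m+1}\}$, so the two samples of size $n_m$ coincide with probability at least $3/4$. Thus $P\{\|\tilde f_{n_m}\|>1/2\}\ge1/2$ for all $m$ in a model with $f^\dagger=0$, a contradiction. □

### 2.2 The approximation error

For the quantitative results, let the design lie in $[0,1]$ and let $\nu\ge1$ be an integer. For subspaces $U_0,U_1\subseteq\mathbb R^\nu$ put

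$$\mathcal H=\{g\in H^\nu(0,1):(g(x),\dots,g^{(\nu-1)}(x))\in U_x\text{ for }x=0,1\}.$$

Its norm is given by $\|g\|_{\mathcal H}^2=\int_0^1(g^2+|g^{(\nu)}|^2)$, and $\|g\|^2_{\mathcal H,\Omega}$ denotes the same integral over $\Omega$. We say that $K$ has *smoothing order $\nu$* if, for some $c_1,c_2>0$,

$$K:H\to\mathcal H\text{ is onto and }c_1\|f\|\le\|Kf\|_{\mathcal H}\le c_2\|f\|\text{ for all }f. \tag{7}$$

From now on, $C$ denotes constants that depend only on $\nu,c_1,c_2$.

The main example is $(Kf)(t)=\int_0^t\mathbf k(t,\tau)f(\tau)\,d\tau$ on $H=L^2(0,1)$ with a $\nu$-smoothing kernel. This means that $\partial_1^i\mathbf k(t,t)=0$ for $i\le\nu-2$, that $|\partial_1^{\nu-1}\mathbf k(t,t)|$ is bounded and bounded away from zero, and that $\partial_1^\nu\mathbf k$ is square integrable. Then $f\mapsto(Kf)^{(\nu)}$ is a boundedly invertible Volterra operator of the second kind, so (7) holds with $U_0=\{0\}$ and $U_1=\mathbb R^\nu$.

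Let $T=\int k_x\otimes k_x\,\mu(dx)$, so that $\|T^{1/2}f\|=\|Kf\|_\mu$, and define $T_n$ likewise with $\mu_n$. Their eigenvalues, in decreasing order, are $\lambda_j$ and $\hat\lambda_j$. If $\|Kf\|_\mu^2\le\delta\|f\|^2$ on $\mathcal N(LK)$, then $\|(\mathrm{id}-\Pi)T^{1/2}\|^2\le\delta$ by taking adjoints. Consequently,

$$\|(\mathrm{id}-\Pi)f^\dagger\|^2\le2\|f^\dagger-T^{1/2}v\|^2+2\delta\|v\|^2\qquad\text{for all }v\in H. \tag{8}$$

We first build candidate averages that approximate well but need not be stable. Call a scheme *separated* if its cells are compact intervals, possibly points, and each cell of positive length is adjacent to an open interval of the same length that meets no cell. This property is preserved when cells are deleted.

**Lemma 2.** *For any design and any interval $I$ there is a separated scheme with at most $C$ cells whose functionals $\ell_i$ satisfy*

$$\|p1_I\|_n^2\le8\sum_i\ell_i(p)^2\qquad\text{for all polynomials }p\text{ of degree}<\nu. \tag{9}$$

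*The cells and their adjacent free intervals lie in $I$.*

*Proof.* If $I$ contains at most $\nu$ distinct design points, take these as cells. Otherwise let $p_1,\dots,p_\nu$ be an orthonormal basis of the polynomials of degree less than $\nu$ in $L^2(\mu_n|_I)$. The vector $\Phi=(p_1,\dots,p_\nu)$ never vanishes. Put $\theta=\Phi/|\Phi|$ and $d\omega=|\Phi|^21_I\,d\mu_n$, so that $\omega(I)=\nu$.

A nonconstant coordinate $\theta_k$ takes any value $t$ at most $2\nu-2$ times, because $p_k^2-t^2|\Phi|^2$ is then a nonzero polynomial. Cut $I$ wherever a nonconstant coordinate takes a value in $(2\nu)^{-1}\mathbb Z$. This gives at most $C$ disjoint intervals, on each of which $|\theta(x)-\theta(y)|^2\le1/(4\nu)$.

In each of these intervals that contains design points, let $A^*$ be their convex hull. Choose a closed half $A$ of $A^*$ with $\omega(A)\ge\omega(A^*)/2$, and give it the weight $|\Phi|1_A/\sqrt{\omega(A)}$. The unused halves make the scheme separated.

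Let $p=c\cdot\Phi$ with $|c|=1$, and let $\bar\theta$ be the $\omega$-mean of $\theta$ over $A$. The functional of $A$ satisfies $\ell(p)=\sqrt{\omega(A)}\,c\cdot\bar\theta$. Hence

$$\int_{A^*}p^2\,d\mu_n=\int_{A^*}(c\cdot\theta)^2\,d\omega\le2\omega(A^*)\Big((c\cdot\bar\theta)^2+\frac1{4\nu}\Big)\le4\ell(p)^2+\frac{\omega(A^*)}{2\nu}.$$

Summation gives $1\le4\sum_i\ell_i(p)^2+1/2$. □

The next lemma combines a stopping rule in the manner of Birman and Solomyak [2] with a weighted Hardy inequality, cf. [15].

**Lemma 3.** *For any design and any $\beta>0$, there are a partition of $[0,1]$ into at most $1+2\beta^{-1/(2\nu)}$ intervals, called blocks, and a separated scheme with cells $A_i$ and functionals $\ell_i$, such that:*

*(i) each cell lies in one block, and each block contains at most $C$ cells;*

*(ii) $\|g\|_n^2\le C\big(\sum_i\ell_i(g)^2+\beta\|g\|_{\mathcal H}^2\big)$ for all $g\in\mathcal H$;*

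*(iii) for each block except the last there is a smooth $\phi\ne0$, compactly supported in its interior, with $\beta\|\phi\|_{\mathcal H}^2\le C\sum_i\ell_i(\phi)^2$.*

*Proof.* To every interval $J=[u,v]$ whose endpoints $u\le v$ are design points, assign the margin

$$t(J)=(\beta/\mu_n(J))^{1/(2\nu-1)}.$$

Start with $a=0$. If some $J$ satisfies $[u-t(J),v+t(J)]\subseteq[a,1]$, choose one that minimizes $b=v+t(J)$. Declare $[a,b)$ a block with *core* $J$, and continue from $b$. Otherwise declare $[a,1]$ the last block.

Each core satisfies

$$\beta^{1/(2\nu)}=\mu_n(J)^{1/(2\nu)}t(J)^{1-1/(2\nu)}\le\mu_n(J)+t(J).$$

The right-hand sides sum to at most two, which bounds the number of blocks.

Every block, with endpoints $a,b$, satisfies

$$\mu_n([a+s,b-s])\le\beta s^{1-2\nu},\qquad 0<s\le(b-a)/2. \tag{10}$$

Otherwise the convex hull of the design points in $[a+s,b-s]$ would have margin less than $s$, contrary to the construction.

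Divide each block into at most four intervals, called pieces. Each piece is to lie in one half of the block and, if there is a core, either inside or outside it. Applying Lemma 2 to every piece gives the scheme and (i).

For (ii), let $z$ be the midpoint of a block, let $p$ be the Taylor polynomial of $g$ of degree $\nu-1$ at $a$, and put $r=g-p$. Writing $r(x)^2=2\int_a^xrr'$ and using (10), we get

$$\int_{[a,z]}r^2\,d\mu_n\le2\beta\int_a^z\frac{|r(y)|}{(y-a)^\nu}\,\frac{|r'(y)|}{(y-a)^{\nu-1}}\,dy\le8\beta\int_a^z|g^{(\nu)}|^2.$$

Here we used that, by Hardy's inequality, each quotient has $L^2(a,z)$ norm at most $2\|g^{(\nu)}\|_{L^2(a,z)}$. The right half is treated with the Taylor polynomial at $b$. On each piece $I$, (9) and Bessel's inequality give

$$\|g1_I\|_n\le\sqrt8\Big(\sum_{A_i\subseteq I}\ell_i(g)^2\Big)^{1/2}+(1+\sqrt8)\|r1_I\|_n.$$

Squaring and summing proves (ii).

For (iii), let $J=[u,v]$ be the core and $t=t(J)\le1$. Choose $\phi\in C_c^\infty(u-t,v+t)$ with $\phi=1$ on $J$ and $\|\phi\|_{\mathcal H}^2\le Ct^{1-2\nu}=C\mu_n(J)/\beta$. Applying (9) with $p=1$ on the pieces in $J$ gives $\mu_n(J)\le8\sum_i\ell_i(\phi)^2$. □

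To apply (8) we also have to compare $\mu_n$ with $\mu$. Such comparisons are usually derived by chaining, see [17]. The following direct proof needs no assumption on $\mu$.

**Lemma 4.** *Under (7), the variable $Z=\sup_{\|f\|\le1}\big|\,\|Kf\|_n-\|Kf\|_\mu\big|$ satisfies $EZ^2\le C/n$.*

*Proof.* It suffices to consider functions $g$ with $\|g'\|_{L^2(0,1)}\le1$. Let $\mathcal D_k$ be the dyadic partition of $[0,1]$ of level $k$, with $\mu$-null intervals omitted, and put

$$\mu^k=\sum_{D\in\mathcal D_k}\mu_n(D)\,\mu(\cdot\mid D).$$

Then $\mu^0=\mu$, and almost surely $\|g\|_{\mu^k}\to\|g\|_n$ for all continuous $g$. Set

$$\Delta_k=\max_{D\in\mathcal D_{k+1}}\Big|\sqrt{\mu^{k+1}(D)}-\sqrt{\mu^k(D)}\Big|.$$

Let $D\in\mathcal D_k$ have halves $D_0,D_1$. If one of them is $\mu$-null, then $\mu^k$ and $\mu^{k+1}$ agree on $D$. Otherwise let $r_0\ge r_1$ be the norms of $g$ in $L^2(\mu(\cdot\mid D_0))$ and $L^2(\mu(\cdot\mid D_1))$, after relabeling if necessary.

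The squares of $\|g1_D\|_{\mu^{k+1}}$ and $\|g1_D\|_{\mu^k}$ differ by $(\mu^{k+1}(D_0)-\mu^k(D_0))(r_0^2-r_1^2)$. The sum of these two norms is at least $r_0(\sqrt{\mu^{k+1}(D_0)}+\sqrt{\mu^k(D_0)})$. So the norms differ by at most

$$2(r_0-r_1)\Delta_k\le2^{1-k/2}\|g'\|_{L^2(D)}\Delta_k.$$

The triangle inequality, first in $\ell^2(\mathcal D_k)$ and then over $k$, gives $Z\le C\sum_k2^{-k/2}\Delta_k$.

A binomial variable $N$ with mean $b$ satisfies $E|\sqrt N-\sqrt b|^4\le4$. Indeed, the left side is at most $E(N-b)^4/b^2\le3+1/b$ if $b\ge1$, and at most $E(N-b)^2\le1$ otherwise. Given $\mu_n(D)$, the count $n\mu^{k+1}(D_i)$ is binomial with mean $n\mu^k(D_i)$. Hence $E\Delta_k^4\le2^{k+3}/n^2$, and

$$(EZ^4)^{1/4}\le Cn^{-1/2}\sum_{k\ge0}2^{-k/4}.\qquad\square$$

### 2.3 Stability estimates

We now thin out the candidates by Lemma 1. For general matrices, maximum volume selection controls singular values only up to factors that grow with the dimensions [6]. The following localization removes these factors. It uses Rolle's theorem and the largest gap in a window, a device familiar from interpolation at arbitrary points, cf. [5].

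Consider a separated scheme with cells $B_1<\dots<B_l$. Its *gaps* are the components of $[0,1]\setminus\bigcup_jB_j$. Let $\Omega_j$ be the part of $[0,1]$ strictly between $B_{j-\nu-2}$ and $B_{j+\nu+2}$, where a nonexistent cell imposes no restriction. Each point belongs to at most $2\nu+4$ of the $\Omega_j$.

**Lemma 5.** *For each $j$ there is a smooth function $\chi_j$ that vanishes outside $\Omega_j$, equals one on $B_j$ and its adjacent gaps, and has the following property. If $g\in\mathcal H$ and $L_kg=0$ for all $k\ne j$, then*

$$\chi_jg\in\mathcal H,\qquad L(\chi_jg)=Lg,\qquad\|\chi_jg\|_{\mathcal H}\le C\|g\|_{\mathcal H,\Omega_j}.$$

*Proof.* We describe $\chi_j$ to the right of $B_j$; the left side is symmetric. If $j+\nu+2>l$, set $\chi_j=1$ there.

Otherwise the open interval $W$ between $B_{j+1}$ and $B_{j+\nu+2}$ consists of $\nu$ cells and $\nu+1$ gaps. By separation, none of these cells is longer than the largest of these gaps, say $\Gamma$. So $|\Gamma|\ge|W|/(2\nu+1)$. Let $\chi_j$ descend from one to zero in a compact subinterval of $\Gamma$, with $|\chi_j^{(i)}|\le C|W|^{-i}$ there for $i\le\nu$.

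Since the weights are nonnegative, $g$ has a zero in each of the $\nu$ cells in $W$. By Rolle's theorem, each of $g,\dots,g^{(\nu-1)}$ has a zero in $W$. Therefore

$$\|g^{(\nu-i)}\|_{L^2(W)}\le|W|^i\|g^{(\nu)}\|_{L^2(W)},\qquad 0\le i\le\nu,$$

and the Leibniz rule gives the norm bound. Finally, $\chi_j$ is constant on every cell and near each endpoint of $[0,1]$, which gives the other two assertions. □

**Proposition 2.** *For any design and any $\eta>0$ there is a separated scheme with $l\le C(1+\eta^{-1/(2\nu)})$ cells such that $L:\mathcal H\to\mathbb R^l$ has a linear right inverse $R$, and*

$$\eta\|Rc\|_{\mathcal H}^2\le C|c|^2,\qquad\|g\|_n^2\le C\big(|Lg|^2+\eta\|g\|_{\mathcal H}^2\big) \tag{11}$$

*for all $c\in\mathbb R^l$ and $g\in\mathcal H$.*

*Proof.* Apply Lemma 3 with $\beta=\Lambda\eta$, where $\Lambda\ge1$ is fixed below. Select an $\eta$-maximal set among the Riesz representers of the $\ell_i$ in $\mathcal H$. Denote the selected cells by $B_1<\dots<B_l$ and their functionals by $L_j$. The bound on $l$ follows from Lemma 3, and (6) becomes

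$$|\ell_i(g)|\le\sum_j|L_jg|+\sqrt\eta\,\|g\|_{\mathcal H}. \tag{12}$$

*Step 1: every block except possibly the last contains a selected cell.* Otherwise its function $\phi$ from Lemma 3(iii) satisfies $L\phi=0$. Then (i), (iii) and (12) give $\beta\le C\eta$, with $C$ independent of $\Lambda$. We fix $\Lambda$ larger than this constant.

Consequently, a run of consecutive unselected candidates meets at most two blocks and has at most $C$ members. If $l=0$, there are at most $C$ candidates altogether, and (11) follows from (12) and Lemma 3(ii).

If $l\ge1$, assign to each $A_i$ an index $j(i)$ such that $A_i$ equals $B_{j(i)}$ or lies in a gap adjacent to it. Each index is assigned at most $C$ times, and $\chi_{j(i)}=1$ on $A_i$.

*Step 2: the right inverse.* With $\psi_j$ from Lemma 1, put

$$Rc=\sum_jc_j\chi_j\psi_j.$$

By Lemma 5, $LRc=c$ and $\|\chi_j\psi_j\|_{\mathcal H}^2\le C/\eta$. The bounded overlap of the $\Omega_j$ gives the first inequality in (11).

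By (12), $|\ell_i(\chi_j\psi_j)|\le C$, and this number vanishes unless $|j-j(i)|\le\nu+2$. The matrix of these numbers thus has at most $C$ nonzero entries in each row and column. Hence

$$\sum_i\ell_i(Rc)^2\le C|c|^2. \tag{13}$$

*Step 3: approximation.* Given $g$, put $g_0=g-RLg$, so that $Lg_0=0$. By Lemma 5 and (12),

$$\ell_i(g_0)^2=\ell_i(\chi_{j(i)}g_0)^2\le\eta\|\chi_{j(i)}g_0\|_{\mathcal H}^2\le C\eta\|g_0\|^2_{\mathcal H,\Omega_{j(i)}}.$$

Summing over $i$ and using Steps 1 and 2, we obtain

$$\sum_i\ell_i(g_0)^2\le C\eta\|g_0\|_{\mathcal H}^2\le C\big(\eta\|g\|_{\mathcal H}^2+|Lg|^2\big).$$

Together with (13) and Lemma 3(ii), this proves the second inequality in (11). □

For any averaging scheme, Bessel's inequality gives $|LKf|\le\|Kf\|_n$, so $s_j^2\le\hat\lambda_j$. If it has at most $m$ cells, the supremum of $\|Kf\|_n^2/\|f\|^2$ over $\mathcal N(LK)$ is at least $\hat\lambda_{m+1}$. Both limits can be attained simultaneously, up to constants.

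**Theorem 2.** *Let $K$ satisfy (7). For arbitrary points $X_1,\dots,X_n\in[0,1]$ and every integer $m\ge0$, there is an averaging scheme with $l\le m$ interval cells such that $LK$ is onto and*

$$s_j^2\ge\hat\lambda_j/C\quad(j\le l),\qquad\|Kf\|_n^2\le C\hat\lambda_{m+1}\|f\|^2\quad(f\in\mathcal N(LK)). \tag{14}$$

*Proof.* Take the scheme of Proposition 2. By (7) and (11), $LK$ is onto, and there is a constant $C_1=C_1(\nu,c_1,c_2)$ with

$$s_j^2\ge\eta/C_1\quad(j\le l),\qquad\|Kf\|_n^2\le C_1\big(|LKf|^2+\eta\|f\|^2\big).$$

The min-max principle gives $\hat\lambda_j\le C_1(s_j^2+\eta)\le Cs_j^2$ for $j\le l$, and also $\hat\lambda_{l+1}\le C_1\eta$.

If $\hat\lambda_{m+1}>0$, choose $\eta=2C_1\hat\lambda_{m+1}$. Then $\hat\lambda_j\ge s_j^2\ge2\hat\lambda_{m+1}$ for $j\le l$. Hence $l\le m$, and (14) holds.

If $\hat\lambda_{m+1}=0$, choose $C_1\eta$ smaller than every positive $\hat\lambda_j$. Then $\hat\lambda_{l+1}=0$, so $l=\operatorname{rank}T_n\le m$ and $\mathcal N(LK)=\mathcal N(T_n)$. Again (14) holds. □

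The proof shows that for every $\eta>0$ there is an $l\le C(1+\eta^{-1/(2\nu)})$ with $\hat\lambda_{l+1}\le C_1\eta$. Since $\hat\lambda_1\le C$, we recover the classical bound of Birman–Solomyak type

$$\hat\lambda_j\le Cj^{-2\nu}. \tag{15}$$

**Remark 1.** Theorem 2 fails for $\nu=2$ if only constant weights are allowed. Let $K$ be the identity on $H^2(0,1)$, $X_i=i^{-1/2}$ and $m=2$. Testing with affine functions gives $\hat\lambda_2\ge(\log n-4)/(Cn)$. Functions with $g(0)=g'(0)=0$ satisfy $g(x)^2\le x^3\|g\|_{\mathcal H}^2$, so $\hat\lambda_3\le C/n$. For large $n$, the second part of (14) therefore forces $l=2$. But for constant weights on any $N$ points and $g(0)=0$,

$$|L_jg|\le C(nN)^{-1/2}\sum_{i\le N}i^{-1/2}\,\|g\|_{\mathcal H}\le Cn^{-1/2}\|g\|_{\mathcal H}.$$

Thus $s_2^2\le C/n$, contradicting the first part of (14).

**Remark 2.** Nor does (14) hold with a universal constant for arbitrary operators. Let $H=\mathbb R^d$, $k_x=x$ and $m=d$, and let the design consist of all points of $\{-1,1\}^d$. Then $T_n=\mathrm{id}$, so (14) forces $l=d$, and some cell has $\mu_n(B_j)\le1/d$. Since $\int(Kf)^4d\mu_n\le3\|f\|^4$, Hölder's inequality gives $s_d^2\le\|L_jK\|^2\le\sqrt{3/d}$.

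### 2.4 Convergence rates

Given $V\ge0$, let $\hat m\ge0$ be the largest integer with $\sum_{j\le\hat m}\hat\lambda_j^{-1}\le V$, where $1/0=\infty$. Let $\hat f_n^V$ be the estimate (2) for the scheme of Theorem 2 with $m=\hat m$. It is computed from $K$, $V$ and the sample. By (14) and the definition of $Z$, inequality (8) applies with $\delta=C(\hat\lambda_{\hat m+1}+Z^2)$. Under (4), inequality (5) and Lemma 4 then yield, for every $v\in H$,

$$E\|\hat f_n^V-f^\dagger\|^2\le2\|f^\dagger-T^{1/2}v\|^2+C\big(E\hat\lambda_{\hat m+1}+EZ^2\big)\|v\|^2+C\frac{\sigma^2V}n, \tag{16}$$

where $EZ^2\le C/n$.

Let $\varphi$ be nondecreasing, with $\varphi(0)=0$ and with $\varphi(t)^2/t$ positive and nonincreasing for $t>0$. An example is $\varphi(t)=\rho t^r$ with $0<r\le1/2$. For $\sigma>0$ put

$$\mathcal F=\{\varphi(T)u:\|u\|\le1\},\qquad r_n=\min_{m\ge0}\Big\{\varphi(\lambda_{m+1})^2+\frac{\sigma^2}n\sum_{j\le m}\frac1{\lambda_j}\Big\}.$$

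**Theorem 3.** *Let $K$ satisfy (7), let $\mu$ be any probability measure on $[0,1]$, and let $n\ge1$.*

*(a) Let $m$ attain the minimum in $r_n$, and put $V=4\sum_{j\le m}\lambda_j^{-1}$. Under (4),*

$$\sup_{f^\dagger\in\mathcal F}E\|\hat f_n^V-f^\dagger\|^2\le C\Big(1+\frac{\varphi(\lambda_1)^2}{\sigma^2}\Big)r_n.$$

*(b) If $\epsilon\sim N(0,\sigma^2)$ is independent of $X$, every estimator $\tilde f_n$, even one that uses $\mu$, satisfies*

$$\sup_{f^\dagger\in\mathcal F}E\|\tilde f_n-f^\dagger\|^2\ge r_n/13.$$

*(c) For any deterministic design with independent centered errors, both statements hold with $\mu=\mu_n$, and the bound in (a) improves to $Cr_n$.*

*Proof.* (a) If $m=0$, then $\hat f_n^V=0$ and the claim is immediate. Let $m\ge1$. By the min-max principle, $|\hat\lambda_j^{1/2}-\lambda_j^{1/2}|\le Z$ for all $j$. So any index with

$$\hat\lambda_j^{1/2}>2(\lambda_{m+1}^{1/2}+Z)$$

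satisfies $j\le m$ and $\lambda_j\le4\hat\lambda_j$. The sum of $\hat\lambda_j^{-1}$ over these indices is therefore at most $V$, and none of them exceeds $\hat m$. Hence

$$\hat\lambda_{\hat m+1}\le8(\lambda_{m+1}+Z^2).$$

For $f^\dagger\in\mathcal F$, let $v$ be the vector of least norm for which $T^{1/2}v$ is the projection of $f^\dagger$ onto the first $m$ eigenvectors of $T$. Then

$$\|f^\dagger-T^{1/2}v\|\le\varphi(\lambda_{m+1}),\qquad\|v\|^2\le\varphi(\lambda_m)^2/\lambda_m.$$

The assumptions on $\varphi$ and Lemma 4 give

$$\lambda_{m+1}\|v\|^2\le\varphi(\lambda_{m+1})^2,\qquad EZ^2\,\|v\|^2\le\frac{C\varphi(\lambda_1)^2}{n\lambda_m}\le C\frac{\varphi(\lambda_1)^2}{\sigma^2}\,r_n.$$

Inserting these bounds into (16) proves (a).

(b) We use the standard hyperrectangle argument, cf. [7]. For $\lambda_j>0$, let $e_j$ be the corresponding orthonormal eigenvectors, and put $a_j=\varphi(\lambda_j)$ and $b_j=\sigma^2/(n\lambda_j)$. Take finitely many $\tau_j\ge0$ with $\tau_j^2\le b_j$ and $\sum_j\tau_j^2/a_j^2\le1$. Draw $f^\dagger=\sum_j\pm\tau_je_j\in\mathcal F$ with independent uniform signs.

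Let $\Psi$ be the standard normal tail function. Given the design and all other signs, any test for the $j$th sign errs with probability at least $\Psi(d_j)$, where $d_j=\tau_j\sqrt n\,\|Ke_j\|_n/\sigma$. We have $Ed_j^2=\tau_j^2/b_j\le1$, and $\Psi$ is convex and decreasing on $[0,\infty)$. Thus $E\Psi(d_j)\ge\Psi(1)$. A wrong sign of $\langle\tilde f_n,e_j\rangle$ costs at least $\tau_j^2$, so the maximal risk is at least $\Psi(1)\sum_j\tau_j^2$.

Let $m\ge0$ now be maximal subject to $\lambda_1,\dots,\lambda_m>0$ and $\Sigma_m:=\sum_{j\le m}b_j/a_j^2\le1$. The choice $\tau_j^2=b_j$, $j\le m$, gives the lower bound $\Psi(1)\sum_{j\le m}b_j$. If $\lambda_{m+1}>0$, then $\Sigma_{m+1}>1$, and the choice $\tau_j^2=b_j/\Sigma_{m+1}$, $j\le m+1$, gives the lower bound $\Psi(1)\varphi(\lambda_{m+1})^2$. This bound is trivial if $\lambda_{m+1}=0$. Averaging the two bounds and using $\Psi(1)>2/13$ proves (b).

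(c) The same proofs apply with $Z=0$. □

The parameter can also be chosen without any knowledge of $\mu$.

**Corollary 1.** *Assume (4) and (7), and let $\mu$ be any probability measure on $[0,1]$.*

*(a) If $V_n\to\infty$ and $V_n/n\to0$, then $E\|\hat f_n^{V_n}-f^\dagger\|^2\to0$ for every $f^\dagger\perp\mathcal N_\mu$.*

*(b) Let $f^\dagger=T^ru$ with $\|u\|\le\rho$ and $0<r\le1/2$, and let $V_n=n^{(2\nu+1)/(4r\nu+2\nu+1)}$. Then for all $n$,*

$$E\|\hat f_n^{V_n}-f^\dagger\|^2\le C(\rho^2+\sigma^2)\,n^{-4r\nu/(4r\nu+2\nu+1)}.$$

*Proof.* If $\hat\lambda_{\hat m+1}>0$, maximality of $\hat m$ and (15) give

$$V_n<(\hat m+1)/\hat\lambda_{\hat m+1}\le C\hat\lambda_{\hat m+1}^{-1-1/(2\nu)}.$$

So in every case $\hat\lambda_{\hat m+1}\le C\gamma_n$, where $\gamma_n=V_n^{-2\nu/(2\nu+1)}$. Part (a) follows from (16), because the range of $T^{1/2}$ is dense in $\mathcal N_\mu^\perp$.

For (b), put $v=T^{r-1/2}1_{[\gamma_n,\infty)}(T)u$. Then $\|f^\dagger-T^{1/2}v\|\le\rho\gamma_n^r$ and $\|v\|\le\rho\gamma_n^{r-1/2}$. Apply (16), noting that $\gamma_n\ge1/n$ and $\gamma_n^{2r}=V_n/n$. □

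### 2.5 Equidistant partitions

We finally determine what can be achieved by the partitions used in [13, Corollary 1].

**Proposition 3.** *Let $\mu$ be uniform on $[0,1]$, and let $\epsilon$ be standard normal and independent of $X$. Define $\hat f_n$ by constant weights on $l_n$ intervals of equal length, omitting empty ones.*

*(a) If $(Kf)(x)=\int_0^xf$ on $L^2(0,1)$, then $E\|\hat f_n-f^\dagger\|^2=\infty$ whenever $l_n\ge2$.*

*(b) If (7) holds and $l_n\to\infty$, then $\hat f_n\to f^\dagger$ in probability if and only if $l_n^{2\nu+1}/n\to0$.*

*(c) If $(Kf)(x)=\int_0^{|2x-1|}f$ on $L^2(0,1)$, then $\|\hat f_n-f^\dagger\|\to\infty$ in probability whenever $l_n\to\infty$ and $l_n/n\to0$.*

*Proof.* In all three cases the $k_{X_i}$ are almost surely linearly independent, so $LK$ is onto.

(a) If $X_1$ is the only point in the first cell, then

$$|\epsilon_1|=\Big|\int_0^{X_1}(\hat f_n-f^\dagger)\Big|\le\sqrt{X_1}\,\|\hat f_n-f^\dagger\|.$$

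The risk is therefore at least $(1-1/l_n)^{n-1}\int_0^{1/l_n}dx/x=\infty$.

(b) Let $\mathcal E_m$ be the event that each of the $m$ equal subintervals of $[0,1]$ has $\mu_n$-mass at most $2/m$, and its middle third has mass at least $1/(6m)$. By Chebyshev's inequality, $P(\mathcal E_m)\ge1-Cm^2/n$.

Suppose $l_n^{2\nu+1}/n\to0$, and work on $\mathcal E_{l_n}$. Each cell supports a smooth $\phi_j\ge0$, equal to one on its middle third, with $\|\phi_j\|_{\mathcal H}^2\le Cl_n^{2\nu-1}$ and $L_j\phi_j\ge l_n^{-1/2}/C$. As the supports are disjoint, $s_j^{-2}\le Cl_n^{2\nu}$ for all $j$. So the variance term in (5) tends to zero. For $f\in\mathcal N(LK)$, the function $Kf$ has a zero in every cell, whence $\|Kf\|_\mu\le C\|f\|/l_n$. By (8) and density of the range of $T^{1/2}$, the approximation error also tends to zero.

Conversely, suppose $l_n^{2\nu+1}/n\not\to0$. Along a subsequence, $l_n\ge3m$ with $m=\lfloor cn^{1/(2\nu+1)}\rfloor$ and some $c>0$. On $\mathcal E_m$ at least $m$ cells are nonempty. Since $s_j^2\le\hat\lambda_j$, (15) bounds the conditional variance $n^{-1}\sum_js_j^{-2}$ below by a positive constant. Given the design, the stochastic term in (3) is centered Gaussian. By the Paley–Zygmund inequality, its squared norm is at least half its mean with probability at least $1/12$. So convergence fails.

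(c) With probability tending to one, the first and last cells contain $N,N'\ge1$ points. Condition on these counts and put $b=1/N+1/N'$. Let $\bar k,\bar k'$ be the two cell means of the $k_{X_i}$. They have the same expectation, and $\|k_x-k_y\|^2\le2/l_n$ on these cells. Hence $E\|\bar k-\bar k'\|^2\le2b/l_n$. On the other hand, $\langle\bar k-\bar k',\hat f_n-f^\dagger\rangle$ is the difference of the two noise means and has distribution $N(0,b)$. The Cauchy–Schwarz and Markov inequalities give the claim. □

**Remark 3.** The example in (a) satisfies the assumptions of Corollary 1 of the preprint [13], so the mean square conclusion stated there does not hold for the unmodified partition. Part (b) with $\nu=1$ restores convergence in probability in the present Gaussian setting, and replaces the logarithmic restriction by the sharp condition $l_n=o(n^{1/3})$. Theorem 1 and Corollary 1 restore mean square convergence by changing the cells.

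## 3 Conclusions and Remarks

When the cells are selected from the design, local averaging regularizes every problem of the form (1) under a moment condition on the noise alone. For operators of integer smoothing order on an interval, weighted averages match spectral cut-off up to constants for every set of points, in the sense of (14). Under the assumptions of Theorem 3 they attain the minimax risk.

The rate results are restricted to one dimension, to source conditions of order at most $1/2$, and to an a priori choice of $V$. We have not bounded the number of steps needed to find an $\eta$-maximal set. Natural next questions are an a posteriori choice of $V$, and whether Theorem 2 extends to fractional smoothing orders and to Sobolev spaces in several variables.
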